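# On Splitting Free Variables in Homogeneous Interior-Point Methods for Conic Linear Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Splitting $p$ free variables into differences of nonnegative variables raises the rank of a symmetric cone from $\nu$ to $\nu+2p$, and the known iteration bounds of interior-point methods rise with it. We show that this dependence on $p$ can be removed for the homogeneous self-dual embedding, started at the identity and solved with Nesterov–Todd directions. The unmodified Mizuno–Todd–Ye predictor-corrector method reduces the embedding parameter to $\varepsilon$ in $O(\sqrt{\nu}\,\log(1/\varepsilon))$ iterations, for every $p$. The long-step method needs $O(\nu\log(1/\varepsilon))$ iterations, provided that one inequality is added to its neighborhood or that its step-sizes are capped by a dimension-free constant. We also give a lower bound, using second-order cone problems with $\nu=2$. On these problems, an infeasible method that starts at a multiple $\rho\ge1$ of the identity, uses a common primal and dual step-size, stays in the narrow neighborhood, and keeps the split variables below $Z$ needs $\Omega(\sqrt p/Z)$ steps to reduce the infeasibility to order $1/p$. The homogeneous method attains this trade-off up to a logarithmic factor.

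**Keywords:** Homogeneous self-dual embedding, primal-dual path-following algorithm, symmetric cones, free variables, iteration complexity.

## 1 Introduction

Most algorithms for linear, second-order cone and semidefinite programming are designed for problems whose variables all lie in a symmetric cone $K$. Many models also contain free variables. The primal problem is then

$$\min\{\langle c,x\rangle+g^Tz \;:\; Ax+Ez=b,\ x\in K\}, \tag{1}$$

with $z\in\mathbb R^p$, and its dual is

$$\max\{b^Ty \;:\; A^*y+s=c,\ E^Ty=g,\ s\in K\}. \tag{2}$$

We write $\nu\ge1$ for the rank of $K$. It is the dimension for an orthant, the matrix order for a semidefinite cone, and $2$ for a second-order cone, and it is additive over products.

The easiest way to bring (1) into standard form is to substitute $z=z^+-z^-$ with $z^\pm\ge0$. This destroys dual strict feasibility and makes the primal optimal set unbounded; see Im and Wolkowicz (2022) for a discussion of the resulting degeneracy. Several alternatives have therefore been proposed:

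- Kobayashi et al. (2007) eliminate $z$ from the equations.
- Andersen (2002) places $z$ in an auxiliary second-order cone.
- Mészáros (1998) keeps $z$ free and regularizes the Newton system. Anjos and Burer (2007) give a globally convergent rule for choosing the regularization.

Anjos and Burer find splitting much less accurate than regularization in the code SDPT3. They also remark that splitting works very well in SeDuMi (Sturm, 1999), and they attribute this to the bounded solution set of the homogeneous self-dual embedding on which SeDuMi is built.

Boundedness, however, says nothing about a second cost of splitting. The rank grows from $\nu$ to $\nu+2p$, so the standard iteration bounds become $O(\sqrt{\nu+2p}\,\log(1/\varepsilon))$ in the narrow neighborhood and $O((\nu+2p)\log(1/\varepsilon))$ in the wide one. The difference can be large. In the moment relaxations tested by Anjos and Burer, the moment matrices have order 136 or 171, while the median value of $p$ is 2040. Even when $A$ has full row rank and $E$ has full column rank, $p$ can be of order $\nu^2$ in semidefinite programming, and it is not bounded in terms of $\nu$ in second-order cone programming.

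In this paper, we ask whether a homogeneous method actually pays for these $2p$ extra variables. For the identity starting point and Nesterov–Todd directions, we prove that the predictor-corrector method does not. Each of its predictor steps has size at least $1/(11\sqrt{\nu+1})$, whatever $p$ is (Theorem 3.1). For the long-step method with a safeguard or a step cap, we similarly replace $\nu+2p$ by $\nu$ (Theorem 4.1). Neither result assumes feasibility or any rank condition.

The reason lies in the normalization of the embedding, which fixes the sum of the primal and dual traces. Near the central path, every split pair is forced to use up its own share of this sum. The $p$ pairs together can therefore move away from their starting values only by spending the share of the other $\nu+1$ coordinates.

We then show that a dependence on $p$ is real outside the embedding. On an example with $\nu=2$, an infeasible method in the narrow neighborhood must either let the split variables grow or take many steps (Theorem 6.1). Growth of the split variables is usually seen only as a defect, but here it is necessary for a small iteration count.

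### 1.1 Some remarks

First, we do not improve the complexity of the problem class (1–2), since Andersen's reformulation already has rank $\nu+2$. Our results concern the split formulation, for which we know of no earlier bound that is independent of $p$.

Second, we count iterations in exact arithmetic. We make no claim about rounding errors, and the algorithms we analyze are textbook methods rather than the one implemented in SeDuMi.

Finally, our proof does not cover the long-step method with neither a safeguard nor a cap.

### 1.2 Structure of this paper

Section 2 sets up the homogeneous framework for the split problem. Section 3 proves the predictor-corrector bound together with the estimate on which it rests, and discusses related results. Section 4 treats long steps. Section 5 bounds the errors of the solution recovered from the embedding, and Section 6 proves the lower bound. Section 7 concludes.

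## 2 The Homogeneous Path-Following Framework

We regard $K$ as the cone of squares of a Euclidean Jordan algebra (Faraut and Korányi, 1994), with product $\circ$, quadratic representation $P$, and inner product $\langle x,s\rangle=\operatorname{tr}(x\circ s)$. The symbol $e$ denotes the identity of whichever algebra is in use, and $\mathbf 1$ is a vector of ones.

After splitting and homogenizing, the variables are

$$u=(x,z^+,z^-,\tau),\qquad w=(s,s^+,s^-,\kappa).$$

Both lie in the symmetric cone $C:=K\times\mathbb R^{2p}_+\times\mathbb R_+$, whose interior we denote by $C^0$. We put

$$n:=\nu+1\ge2,\qquad N:=n+2p,$$

so that $N$ is the rank of $C$. Let $L$ be the subspace of pairs $(u,w)$ that satisfy, for some $y$,

$$\begin{aligned}
Ax+E(z^+-z^-)&=\tau b, & A^*y+s&=\tau c,\\
E^Ty+s^+&=\tau g, & -E^Ty+s^-&=-\tau g,\\
b^Ty-\langle c,x\rangle-g^T(z^+-z^-)&=\kappa .
\end{aligned}\tag{3}$$

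These equations have the form $u\in\ker B$, $w-\Omega u\in\operatorname{range}B^*$, with $B=(A,E,-E,-b)$ and $\Omega$ skew-adjoint. Hence $\dim L=\dim C$, and $\langle u,w\rangle=0$ on $L$. By polarization,

$$\langle u,w'\rangle+\langle u',w\rangle=0\qquad\text{for all }(u,w),(u',w')\in L. \tag{4}$$

The embedding of Ye et al. (1994), started at the identity, has at level $\theta\in(0,1]$ the strictly feasible set

$$\mathcal F_\theta:=\{(u,w)\in C^0\times C^0:\ (u-\theta e,\,w-\theta e)\in L,\ \ \operatorname{tr}u+\operatorname{tr}w=(1+\theta)N\}. \tag{5}$$

Clearly $(e,e)\in\mathcal F_1$. Expanding $\langle u-\theta e,w-\theta e\rangle=0$ shows that $\langle u,w\rangle=\theta N$ on $\mathcal F_\theta$. The algorithms drive $\theta$ to zero.

We use three standard facts, valid for $u,w\in C^0$ (Nesterov and Todd, 1998; Schmieta and Alizadeh, 2003).

**(F1)** There is a unique map $T=P(a)$ with $a\in C^0$ and $T^{-1}u=Tw$. It is self-adjoint, preserves $C$, and acts separately on each factor of $C$. The element $(Tw)^2$ has the same eigenvalues as $P(u^{1/2})w$. These eigenvalues do not change when $(u,w)$ is replaced by $(P(a')^{-1}u,P(a')w)$ with $a'\in C^0$.

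**(F2)** $\lambda_{\min}(P(u^{1/2})w)\ge\lambda_{\min}(u\circ w)$, and $\|P(u^{1/2})w-\mu e\|\le\|u\circ w-\mu e\|$ for every $\mu$.

**(F3)** $\det P(u^{1/2})w=\det u\,\det w$. Also, $\|a\circ a'\|\le\|a\|\,\|a'\|$ for arbitrary elements $a,a'$.

For $(u,w)\in\mathcal F_\theta$, let $v:=Tw/\sqrt\theta$, and let $\pi=(\pi_1,\dots,\pi_N)$ list the eigenvalues of $v^2$. They sum to $N$, and they all equal $1$ on the central path. We measure the deviation from the path by

$$\chi_i:=\pi_i+\frac1{\pi_i}-2=\frac{(\pi_i-1)^2}{\pi_i},\qquad \chi:=\sum_i\chi_i=\|v^{-1}-v\|^2=\sum_i\Big(\frac1{\pi_i}-1\Big).$$

Given $\sigma\in[0,1]$, the Nesterov–Todd direction $(\Delta u,\Delta w)$ is defined by

$$(\Delta u,\Delta w)+(1-\sigma)\theta\,(e,e)\in L,\qquad d_u+d_w=\sigma v^{-1}-v, \tag{6}$$

where $d_u:=T^{-1}\Delta u/\sqrt\theta$ and $d_w:=T\Delta w/\sqrt\theta$. It exists and is unique, because the map $(u',w')\mapsto T^{-1}u'+Tw'$ is injective on $L$, and hence bijective.

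Put $\Delta\theta:=-(1-\sigma)\theta$. The second equation of (6) gives $\langle u,\Delta w\rangle+\langle w,\Delta u\rangle=N\Delta\theta$. Applying (4) to the elements of $L$ in (5) and (6) then gives $\operatorname{tr}\Delta u+\operatorname{tr}\Delta w=N\Delta\theta$. Expanding $\langle\Delta u-\Delta\theta\,e,\Delta w-\Delta\theta\,e\rangle=0$, we obtain

$$\langle d_u,d_w\rangle=0. \tag{7}$$

It also follows that $(u_\alpha,w_\alpha):=(u,w)+\alpha(\Delta u,\Delta w)$ satisfies the linear conditions in (5) at level $\theta_\alpha:=(1-\alpha+\alpha\sigma)\theta$.

When $\theta_\alpha>0$, the new point is controlled by

$$m_\alpha:=\frac{\theta}{\theta_\alpha}(v+\alpha d_u)\circ(v+\alpha d_w)=\frac{(1-\alpha)v^2+\alpha\sigma e+\alpha^2\,d_u\circ d_w}{1-\alpha+\alpha\sigma}. \tag{8}$$

Indeed, as long as the point is interior, (F1) and (F2) show that its eigenvalues $\pi(\alpha)$ satisfy

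$$\min_i\pi_i(\alpha)\ge\lambda_{\min}(m_\alpha),\qquad \|\pi(\alpha)-\mathbf 1\|\le\|m_\alpha-e\|. \tag{9}$$

If $\lambda_{\min}(m_\alpha)>0$ throughout an interval $[0,\bar\alpha]$, then (9) and (F3) keep $\det u_\alpha\det w_\alpha$ away from zero. By continuity, the point stays interior on that interval.

## 3 A Predictor-Corrector Bound Independent of the Splitting

The method of Mizuno et al. (1993) uses the narrow neighborhoods

$$\mathcal N(\beta):=\{(u,w)\in\mathcal F_\theta:\ 0<\theta\le1,\ \|\pi-\mathbf 1\|\le\beta\}.$$

It is stated as Algorithm 1. Note that it treats the split variables like any other nonnegative variables.

> **Algorithm 1** Homogeneous Predictor-Corrector Algorithm
>
> Let $\varepsilon\in(0,1/2]$ be given, and set $(u,w)=(e,e)$, $\theta=1$.
>
> **while** $\theta>\varepsilon$ **do**
>
> 1. Solve (6) with $\sigma=0$. Take the largest step $\alpha\le1-\varepsilon$ for which the whole segment lies in $\mathcal N(1/2)$.
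> 2. At the new point, solve (6) with $\sigma=1$ and take the full step.
>
> **end while**

**Theorem 3.1.** *For all data $(A,E,b,c,g)$ and every $p$, each predictor step of Algorithm 1 satisfies $\alpha\ge1/(11\sqrt{\nu+1})$. Hence the algorithm stops after at most $\lceil 11\sqrt{\nu+1}\,\ln(1/\varepsilon)\rceil$ iterations.*

The usual analysis uses $\|d_u\|^2+\|d_w\|^2=\|\sigma v^{-1}-v\|^2$, which equals $N$ for the predictor. The next lemma shows that most of this quantity comes from a harmless multiple of $e$ in $d_w$. It holds at every strictly feasible point. We first deduce the theorem, and prove the lemma in Section 3.1.

**Lemma 3.2.** *Let $(u,w)\in\mathcal F_\theta$ with $0<\theta\le1$, let $\sigma\in[0,1]$, and put $M:=n+\chi$. Then*

$$\|d_u\|\le4\sqrt M,\qquad \|d_w+(1-\sigma)e\|\le5\sqrt M,\qquad \|d_u\circ d_w\|\le23M .$$

*Proof of Theorem 3.1.* We show by induction that each iteration begins in $\mathcal N(1/4)$. This is true of $(e,e)$.

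In $\mathcal N(1/4)$ we have $\chi\le(1/16)/(3/4)=1/12$. Thus $M\le25n/24$, and Lemma 3.2 gives $\|d_u\circ d_w\|\le24n$. Let $\alpha\le1/(11\sqrt n)$, so that $\alpha\le1/15$. By (8) with $\sigma=0$,

$$\|m_\alpha-e\|\le\frac14+\frac{\alpha^2}{1-\alpha}\,24n\le\frac14+\frac{15}{14}\cdot\frac{24}{121}<\frac12 .$$

By (9), the predictor step is at least $1/(11\sqrt n)$.

The corrector step is standard. In $\mathcal N(1/2)$ we have $\chi\le1/2$. With $\sigma=1$, (7) gives

$$\|d_u\circ d_w\|\le\tfrac12(\|d_u\|^2+\|d_w\|^2)=\chi/2\le1/4 .$$

Hence $\|m_\alpha-e\|\le(1-\alpha)/2+\alpha^2/4$ for $\alpha\in[0,1]$. So the corrector segment lies in $\mathcal N(1/2)$, ends in $\mathcal N(1/4)$, and leaves $\theta$ unchanged. Each iteration therefore multiplies $\theta$ by at most $1-1/(11\sqrt n)$. □

### 3.1 Proof of Lemma 3.2

Let $I$ index the $2p$ split coordinates, and let $J$ index the other $n$ eigenvalues. A subscript $I$ or $J$ denotes the corresponding part of a vector or of a sum. For $i\in I$, put $q_i:=w_i/\theta$, so that $\pi_i=u_iq_i$.

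The splitting enters the proof through a single fact: $s^++s^-=0$ on $L$. By (5) and (6), this gives

$$s^\pm=\theta(\mathbf 1\pm t)\ \text{ for some }t\in(-1,1)^p,\qquad \Delta s^++\Delta s^-=-2(1-\sigma)\theta\,\mathbf 1 . \tag{10}$$

In particular, $\sum_Iq_i=2p$ and $|q_i-1|<1$.

We also need two elementary estimates. The first is

$$\chi_I-n\ \le\ \sum_{I}\Big(\frac1{\pi_i}-1\Big)\ \le\ \chi+n. \tag{11}$$

It holds because the middle term equals both $\chi_I+\sum_J(\pi_i-1)$ and $\chi-\sum_J(1/\pi_i-1)$. The second follows from $\sqrt{\chi_i}=|\pi_i^{1/2}-\pi_i^{-1/2}|$:

$$\pi_i^{-1/2}\le1+\sqrt{\chi_i}. \tag{12}$$

The first proposition bounds the total displacement of the split variables from their starting values.

**Proposition 3.3.** $\displaystyle\sum_I(u_i-1-\ln u_i)+\|t\|^2\le3n+\chi$. *In particular,* $\sum_I(q_i-1)^2\le6n+2\chi$.

*Proof.* Since $\sum_Iw_i=2p\theta$, the normalization in (5) reads

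$$\sum_I(u_i-1)=(1+\theta)n-\operatorname{tr}u_J-\operatorname{tr}w_J\le2n .$$

Moreover, $-\sum_I\ln q_i=-\sum_j\ln(1-t_j^2)\ge\|t\|^2$. Therefore

$$\sum_I(u_i-1-\ln u_i)+\|t\|^2\le\sum_I(u_i-1)-\sum_I\ln\pi_i\le2n+\sum_I\Big(\frac1{\pi_i}-1\Big)\le3n+\chi,$$

where the last step uses (11). Finally, $u_i-1-\ln u_i\ge0$ and $\sum_I(q_i-1)^2=2\|t\|^2$. □

Next, define an element $a$ by $a_J:=0$ and $a_i:=q_i/\sqrt{\pi_i}$ for $i\in I$. It is the scaled form of the direction that increases $z^+$ and $z^-$ equally.

**Proposition 3.4.** $\|a-v\|^2\le14M$ *and* $\sum_Iq_i(1-1/\pi_i)\le4M$.

*Proof.* Since $\pi_i\le2+\chi_i$, the $J$-part of $\|a-v\|^2$ is $\sum_J\pi_i\le2n+\chi_J$. For $i\in I$, (12) and $|q_i-1|<1$ give

$$|a_i-v_i|=\frac{|q_i-\pi_i|}{\sqrt{\pi_i}}\le\frac{|q_i-1|}{\sqrt{\pi_i}}+\sqrt{\chi_i}\le|q_i-1|+2\sqrt{\chi_i}.$$

By Proposition 3.3,

$$\|a-v\|^2\le2n+\chi_J+2(6n+2\chi)+8\chi_I\le14n+12\chi\le14M .$$

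For the second claim, note that $|1-1/\pi_i|=\sqrt{\chi_i/\pi_i}\le\sqrt{\chi_i}+\chi_i$ by (12). Using (11) and Proposition 3.3,

$$\begin{aligned}
\sum_Iq_i\Big(1-\frac1{\pi_i}\Big)&=\sum_I\Big(1-\frac1{\pi_i}\Big)+\sum_I(q_i-1)\Big(1-\frac1{\pi_i}\Big)\\
&\le(n-\chi_I)+\sum_I|q_i-1|\sqrt{\chi_i}+\chi_I\\
&\le n+\tfrac12(6n+2\chi)+\tfrac12\chi\ \le\ 4M .\qquad\square
\end{aligned}$$

**Proposition 3.5.** $\langle a,d_u\rangle=-\sigma\sum_Iq_i(1-1/\pi_i)$.

*Proof.* On a coordinate $i\in I$, the map $T$ is multiplication by $\sqrt{u_i/w_i}$. Hence $a_i(d_w)_i=\Delta w_i/\theta$, and (10) gives

$$\langle a,d_w\rangle=-2p(1-\sigma)=-(1-\sigma)\sum_Iq_i .$$

By (6), $\langle a,d_u+d_w\rangle=\sum_Iq_i(\sigma/\pi_i-1)$. The claim follows by subtraction. □

We can now prove the lemma. By (6), (7) and Proposition 3.5,

$$\begin{aligned}
\|d_u\|^2&=\langle d_u,\sigma v^{-1}-v\rangle\\
&=\big\langle d_u,\ \sigma(v^{-1}-v)+(1-\sigma)(a-v)\big\rangle+\sigma(1-\sigma)\sum_Iq_i\Big(1-\frac1{\pi_i}\Big).
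\end{aligned}$$

We have $\|v^{-1}-v\|^2=\chi\le14M$ and $\sigma(1-\sigma)\le1/4$. Proposition 3.4 therefore gives

$$\|d_u\|^2\le\sqrt{14M}\,\|d_u\|+M\le\tfrac12\|d_u\|^2+8M,$$

which is the first bound. For the second, put

$$\bar d:=d_w+(1-\sigma)e=\sigma(v^{-1}-v)-(1-\sigma)(v-e)-d_u .$$

Comparing eigenvalues shows that $\|v-e\|\le\|v-v^{-1}\|$. Hence $\|\bar d\|\le\sqrt\chi+4\sqrt M\le5\sqrt M$. Finally,

$$d_u\circ d_w=-(1-\sigma)d_u+d_u\circ\bar d . \tag{13}$$

Its norm is at most $4\sqrt M+20M\le23M$, because $M\ge2$. □

The argument also applies to equality constraints written as two opposite inequalities with slack variables. The two slacks sum to zero on $L$, and exchanging $u_i$ with $w_i$ on those coordinates changes neither the framework nor the algorithm. So such pairs need not be counted in $\nu$, in Theorem 3.1 or in Theorem 4.1 below.

### 3.2 Other Complexity Results

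The bound $O(\sqrt N\log(1/\varepsilon))$ for the embedding is due to Ye et al. (1994) in the linear case. The fact that Newton steps preserve the normalization automatically goes back to Xu et al. (1996). For conic embeddings see Luo et al. (2000), and for the analysis over symmetric cones see Nesterov and Todd (1998) and Schmieta and Alizadeh (2003). Recent bounds for homogeneous methods, such as the long-step bound of Yamashita and Yang (2026), are still expressed in terms of the full rank. Freund (2006) relates the behavior of the embedding to the size of the optimal solutions, and Proposition 5.1 below is an estimate of that kind.

It is known that reducing infeasibility and complementarity at the same rate keeps the iterates bounded when there is no interior; see Mizuno et al. (1995) and Haeser et al. (2021). In the embedding, (5) bounds each split variable by $2N$. Near the central path, Proposition 3.3 improves this to $O(\nu)$, and it shows that all but $O(\nu)$ of the split variables lie in $[1/2,2]$.

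Coordinates that stay constant on one side and shrink in proportion to $\theta$ on the other contribute little curvature. This principle underlies the work of Vavasis and Ye (1996) and the polarized segments of Allamigeon et al. (2022), and our comparison of $v$ with $a$ is in the same spirit. What is new here is that the normalization forces the split coordinates to behave in this way along the entire path, up to a total error of $O(\nu)$.

## 4 Long Steps

We now consider the long-step method of Kojima et al. (1989), which uses the wide neighborhood

$$\mathcal N^-(\gamma):=\{(u,w)\in\mathcal F_\theta:\ 0<\theta\le1,\ \min_i\pi_i\ge\gamma\},\qquad\gamma\in(0,1).$$

In this set $\chi$ can be of order $p$, so Lemma 3.2 is not enough by itself. Let $h$ be the Huber function, given by $h(r)=r^2/2$ for $|r|\le1$ and $h(r)=|r|-1/2$ otherwise. It is convex and 1-Lipschitz, and $h(r)\le r^2/2$ for all $r$. Define

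$$G:=\sum_J\pi_i+\sum_Ih(\pi_i-1),\qquad \mathcal W(\gamma):=\{(u,w)\in\mathcal N^-(\gamma):\ G\le2n\}.$$

The safeguard $G\le2n$ is cheap to test, since $\sum_J\pi_i=(\langle x,s\rangle+\tau\kappa)/\theta$. When $p=0$ we have $G=n$, so $\mathcal W(\gamma)$ is then the usual wide neighborhood.

> **Algorithm 2** Homogeneous Long-Step Algorithm
>
> Let $\varepsilon,\gamma,\sigma\in(0,1)$ be given, and set $(u,w)=(e,e)$, $\theta=1$.
>
> **while** $\theta>\varepsilon$ **do**
>
> Solve (6), and take a step by one of the following rules.
>
> - *(Safeguard)* Take the largest $\alpha\le1$ for which the whole segment lies in $\mathcal W(\gamma)$.
> - *(Cap)* Take the largest $\alpha\le\gamma\sigma/150$ for which the whole segment lies in $\mathcal N^-(\gamma)$.
>
> **end while**

The first rule allows full steps. The second does not need to know which variables were split.

**Theorem 4.1.** *For all data and every $p$, and with either rule, the iterates of Algorithm 2 lie in $\mathcal W(\gamma)$ and every step satisfies*

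$$\alpha\ge\alpha_*:=\frac{\gamma(1-\gamma)\sigma}{120(\nu+1)} .$$

*Hence the algorithm stops after at most $\lceil\ln(1/\varepsilon)/((1-\sigma)\alpha_*)\rceil$ iterations, which is $O(\nu\log(1/\varepsilon))$ for fixed $\gamma$ and $\sigma$.*

The proof rests on the following proposition.

**Proposition 4.2.** *Let $(u,w)\in\mathcal W(\gamma)$. Then $M\le5n/\gamma$. Moreover, every interior point $(u_\alpha,w_\alpha)$ with $0\le\alpha\le\gamma\sigma/150$ satisfies $G\le2n$.*

*Proof.* For $i\in J$ we have $\chi_i\le\pi_i+1/\gamma-2$. For $i\in I$ we have $\chi_i\le(2/\gamma)h(\pi_i-1)$, as one checks separately for $\pi_i\le2$ and $\pi_i>2$. Thus $M\le(2G+n)/\gamma\le5n/\gamma$.

Put $\omega:=\alpha\sigma/(1-\alpha+\alpha\sigma)\in[0,1]$, $\eta:=\alpha/\sigma\le\gamma/150$, and $\Phi:=d_u\circ d_w$. Then (8) becomes

$$m_\alpha=(1-\omega)v^2+\omega(e+\eta\Phi).$$

For $i\in I$, the new $\pi_i$ is the $i$th coordinate of $m_\alpha$. The new value of $\sum_J\pi_i$ is the trace of the $J$-part of $m_\alpha$. By convexity of $h$, the new value $G_\alpha$ satisfies

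$$G_\alpha\le(1-\omega)G+\omega\Big(n+\eta\operatorname{tr}\Phi_J+\sum_Ih(\eta\Phi_i)\Big).$$

From (13) and the properties of $h$,

$$\operatorname{tr}\Phi_J\le\frac n2+\frac{\|(d_u)_J\|^2}2+\|(d_u)_J\|\,\|\bar d_J\|,\qquad
h(\eta\Phi_i)\le\eta\Big(\frac{(d_u)_i^2}2+|(d_u)_i\,\bar d_i|\Big).$$

Summing and applying Lemma 3.2, the large bracket above is at most

$$n+\eta\Big(\frac n2+\frac{\|d_u\|^2}2+\|d_u\|\,\|\bar d\|\Big)\le n+29\eta M\le2n .$$

Hence $G_\alpha\le2n$. □

*Proof of Theorem 4.1.* The starting point has $G=n$, so it lies in $\mathcal W(\gamma)$. Suppose that the current iterate lies in $\mathcal W(\gamma)$, and let $\alpha\le\alpha_*$. Lemma 3.2 and Proposition 4.2 give

$$\alpha\|d_u\circ d_w\|\le115\,\alpha n/\gamma\le(1-\gamma)\sigma .$$

By (8),

$$\lambda_{\min}(m_\alpha)\ge\frac{(1-\alpha)\gamma+\alpha\sigma-\alpha(1-\gamma)\sigma}{1-\alpha+\alpha\sigma}=\gamma .$$

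So the segment up to $\alpha_*$ lies in $\mathcal N^-(\gamma)$. Since $\alpha_*\le\gamma\sigma/150$, it also lies in $\mathcal W(\gamma)$ by Proposition 4.2. Both rules therefore take a step of at least $\alpha_*$.

The next iterate lies in $\mathcal W(\gamma)$, by construction under the first rule and by Proposition 4.2 under the second. Each step multiplies $\theta$ by at most $1-(1-\sigma)\alpha_*$. □

## 5 The Recovered Solution

An approximate solution of (1–2) is obtained by dividing an iterate by $\tau$. We check that no dependence on $p$ returns at this stage. With $z=z^+-z^-$, equations (3), (5) and (10) give

$$\begin{aligned}
Ax+Ez-\tau b&=\theta(Ae-b), & A^*y+s-\tau c&=\theta(e-c),\\
E^Ty-\tau g&=-\theta(g+t), & \langle c,x\rangle+g^Tz-b^Ty&=\theta(1+\langle c,e\rangle)-\kappa .
\end{aligned}\tag{14}$$

Proposition 3.3 gives $\|t\|\le\sqrt{3n+\chi}$, so it remains to bound $\kappa$ and $1/\tau$.

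**Proposition 5.1.** *Suppose that (1–2) have optimal solutions $(x^*,z^*)$ and $(y^*,s^*)$ with equal objective values. Let $(u,w)\in\mathcal N^-(\gamma)$, and put*

$$R:=1+\operatorname{tr}x^*+\operatorname{tr}s^*+\|z^*\|\sqrt{3n+\chi}.$$

*Then $\kappa\le\theta R$ and $\tau\ge\gamma/R$.*

*Proof.* Let $z^*_+$ and $z^*_-$ be the positive and negative parts of $z^*$. The pair $\big((x^*,z^*_+,z^*_-,1),(s^*,0,0,0)\big)$ lies in $L$. Applying (4) to this pair and to $(u-\theta e,w-\theta e)$ gives

$$\langle x^*,s\rangle+\langle s^*,x\rangle+\kappa=\theta\big(1+\operatorname{tr}x^*+\operatorname{tr}s^*-t^Tz^*\big).$$

The two inner products are nonnegative, so $\kappa\le\theta R$. The bound on $\tau$ follows from $\tau\kappa\ge\gamma\theta$. □

Along both algorithms, $\chi=O(\nu)$ for fixed $\gamma$. Under the hypothesis of the proposition, the residuals and the duality gap of $(x,z,y,s)/\tau$ are therefore at most $\theta$ times a factor that depends only on $\nu$, $\gamma$, and the norms of the data and of an optimal solution. This factor enters the iteration bounds only through its logarithm.

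## 6 A Lower Bound without the Embedding

We now turn to infeasible path-following methods applied directly to the split problem. Let $K$ be the second-order cone of points $x=(x_0,x',x'')\in\mathbb R\times\mathbb R^p\times\mathbb R$ with $x_0\ge\|(x',x'')\|$. Here $\nu=2$, $e=(1,0,0)$, and $\langle x,s\rangle=2x^Ts$. Norms in this section are the ordinary Euclidean ones. With $f:=\mathbf 1/\sqrt p$, consider

$$\min\{-2(f^Tx'+x'')\;:\;x_0=1,\ \ z-\sqrt p\,x'=0,\ \ x\in K\}. \tag{15}$$

In this problem $A$ has full row rank, $E$ has full column rank, and the primal and dual are both strictly feasible. The optimal solution is

$$x^*=(1,\,f/\sqrt2,\,1/\sqrt2),\qquad z^*=\mathbf 1/\sqrt2,\qquad s^*=(\sqrt2,\,-f,\,-1).$$

Split $z$, and start from $x=s=\rho e$, $z^\pm=s^\pm=\rho\mathbf 1$ and zero multipliers, where $\rho\ge1$. We call an interior point *admissible* if it satisfies two conditions:

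- Its primal and dual residuals equal a common multiple $\vartheta$ of the initial residuals. This holds for Newton steps with a common primal and dual step-size.
- For some $\mu>0$, the vector consisting of the two eigenvalues of $P(x^{1/2})s$ and the $2p$ products $z_j^\pm s_j^\pm$ lies within distance $\mu/2$ of $\mu\mathbf 1$.

No relation between $\mu$ and $\vartheta$ is imposed.

**Theorem 6.1.** *Consider a polygonal curve of admissible points for (15) that leads from the starting point to a point with $\rho\vartheta\le1/(10p)$. If every $z_j^\pm$ is at most $Z$ along the curve, then the curve has at least $\sqrt p/(120Z)$ segments.*

The proof shows that the split variables press the curve against the boundary of $K$, along which it must then slide. Deza et al. (2008) use redundant constraints in a similar way to bend the central path, and Allamigeon et al. (2018) also obtain lower bounds by counting segments in a neighborhood.

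*Proof.* Note that $Z\ge\rho\ge1$. We may assume that $Z\le\sqrt p/100$, since otherwise the claimed bound is less than $1$.

Put $\zeta:=\rho\vartheta$, and let $y\in\mathbb R^p$ be the multiplier of the second constraint in (15). The residual condition gives

$$\begin{gathered}
x_0=1+\vartheta(\rho-1),\qquad z:=z^+-z^-=\sqrt p\,x',\qquad s^\pm=\zeta\mathbf 1\mp y,\\
s'=-(1-\vartheta)f+\tfrac12\sqrt p\,y,\qquad s''=-(1-\vartheta).
\end{gathered}$$

In particular, $\zeta>0$, $x_0\ge1$ and $|y_j|<\zeta$. One of $s_1^\pm$ is at most $\zeta$, so the proximity condition gives $\mu\le2Z\zeta$. It also gives $x^Ts\le3\mu/2$, and hence

$$x^Ts\le3Z\zeta . \tag{16}$$

Let $\zeta_1:=32Z/p$, which lies between $1/(10p)$ and $0.0032$. We keep only the part of the curve after the last point at which $\zeta=\zeta_1$. On this part, $\vartheta\le\zeta\le\zeta_1$. Define

$$\xi=(\xi',\xi''):=(x',x'')/x_0 .$$

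This projective map takes segments to segments, so $\xi$ traces a polygonal curve in the unit ball.

*The curve lies in a thin shell.* Let $\bar s:=(s',s'')$ and $k:=-\bar s/\|\bar s\|$. Since $s_0\ge\|\bar s\|\ge1-\vartheta\ge0.99$, we have $x^Ts\ge0.99\,(1-\xi^Tk)$. By (16),

$$1-\xi^Tk\le\eta:=100Z^2/p\le0.01 .$$

Consequently,

$$1-\eta\le\|\xi\|\le1,\qquad\|\xi-k\|\le\sqrt{2\eta}<0.15 . \tag{17}$$

*At the first point, $\|\xi'\|<1/4$.* Suppose otherwise. Then $r:=\|x'\|\ge x_0/4\ge1/4$. Define $\delta\in\mathbb R^p$ by $\mu\delta_j:=z_j^+s_j^+-z_j^-s_j^-$. The proximity condition gives $\|\delta\|\le1$, and substituting $s^\pm=\zeta\mathbf 1\mp y$ gives

$$y_j=\frac{\zeta z_j-\mu\delta_j}{z_j^++z_j^-}.$$

The denominator satisfies

$$2Z\ge z_j^++z_j^-\ge\frac\mu2\Big(\frac1{s_j^+}+\frac1{s_j^-}\Big)\ge\frac\mu\zeta .$$

Since $\|z\|=\sqrt p\,r\ge4Z$, it follows that

$$z^Ty\ge\frac{\zeta_1\|z\|^2}{2Z}-\zeta_1\|z\|\ge\frac{\zeta_1\|z\|^2}{4Z}=8r^2\ge2r .$$

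Therefore $(x')^Ts'=-(1-\vartheta)f^Tx'+\tfrac12z^Ty\ge0$. Using $s_0\ge1-\vartheta$ and $x_0^2-(x'')^2\ge r^2$, we obtain

$$x^Ts\ge(1-\vartheta)(x_0-|x''|)\ge0.99\,\frac{r^2}{2x_0}\ge\frac{0.99}{32}.$$

This contradicts (16), which gives $x^Ts\le96Z^2/p<0.01$.

*At the last point, $\|\xi'\|>1/2$.* Here $\tfrac12\sqrt p\,\|y\|\le p\zeta/2\le1/20$, so $\|s'\|\ge0.94\,|s''|$. The first $p$ components of $k$ thus form a vector of norm at least $0.68$. The claim follows from (17).

The curve $\xi$ therefore has length greater than $1/4$. A segment contained in the shell (17) has length at most $2\sqrt{2\eta}<30Z/\sqrt p$, and the theorem follows. □

Suppose, for example, that a method with admissible segments keeps $\vartheta\le1$ and $\mu\le\rho^2\vartheta$, as happens when complementarity and infeasibility are reduced at the same rate. Suppose also that it treats the $p$ indices alike. Then $|z_j|=\|x'\|\le\rho$, and the smaller of $z_j^\pm$ is at most $3\mu/(2\zeta)\le3\rho/2$. Hence $Z\le5\rho/2$. For $\rho=3$, the starting point dominates the optimal solution, as the usual theory of infeasible methods requires. Yet the method needs at least $\sqrt p/900$ steps.

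Theorem 6.1 also applies to Algorithm 1. Dividing its iterates by $\tau$ produces a polygonal curve of admissible points, with $\rho=1$, $\vartheta=\theta/\tau$ and $\mu=\theta/\tau^2$. Along this curve $\chi\le1/2$, so Proposition 3.3 bounds the undivided split variables by a constant, and Proposition 5.1 gives $1/\tau=O(\sqrt p)$. Thus $Z=O(\sqrt p)$, and by Theorem 3.1 the curve reaches $\vartheta\le1/(10p)$ in $O(\log(2p))$ segments.

The product of $Z$ and the number of segments is therefore within a logarithmic factor of the lower bound. On this example, the embedding lets the split variables of the original problem grow by essentially the least amount that so few steps allow.

## 7 Conclusion and Future Research

We have studied the cost of splitting free variables in the homogeneous self-dual embedding. With the identity starting point and Nesterov–Todd directions, the predictor-corrector method has an iteration bound that depends only on the rank of the original cone. The same is true of the long-step method with a safeguard or a step cap. Without the embedding, methods in the narrow neighborhood face a trade-off between the size of the split variables and the number of steps.

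It remains open whether the long-step method needs the safeguard or the cap. Without them, our estimates do not prevent a run of large steps from spreading the deviation from the central path over many split pairs. It would also be interesting to extend Lemma 3.2 to the algorithm implemented in SeDuMi, and to learn whether Proposition 3.3 can help explain the accuracy of that code in floating-point arithmetic.
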